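# Second-Order Asymptotics and the Error Trade-off in Distributed Testing for Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe an unlimited number of standard Gaussian pairs whose correlation takes one of two distinct values in $(-1,1)$. One terminal sends a single $n$-nat message to the other, which decides between the two values. For every fixed type-I error probability, we determine the logarithm of the optimal type-II error probability to within $O(\log n)$. This gives the exact term of order $\sqrt n$, as well as the communication exponent. More generally, when both error probabilities are bounded away from one, their optimal trade-off is a straight line in Gaussian-quantile coordinates, up to a uniformly vanishing remainder. When both decay exponentially, we again obtain the optimum to within a polynomial factor. Quantization of $n^2+1$ samples, with binning when both correlations are positive, attains these limits. The converse rests on two inequalities for Gaussian noise stability as a function of the correlation.

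## I. INTRODUCTION

In distributed hypothesis testing (DHT), a decision about a joint distribution must be made although part of the data is available only through a short message. We study the side-information setting. The pairs $(X_j,Y_j)$, $j=1,\dots,k$, are independent and identically distributed (i.i.d.). An encoder maps $X^k$ to one of at most $e^n$ messages, and a decoder uses this message and $Y^k$ to choose between $\mathcal H_0$ and $\mathcal H_1$. We call such an encoder and decoder an *$n$-nat test*.

Under $\mathcal H_i$ each pair is jointly Gaussian, with standard marginals and correlation $\rho_i$. Throughout,
$$-1<\rho_0<1,\qquad 0\le\rho_1<1,\qquad \rho_0\ne\rho_1. \tag{1}$$
The sign of $\rho_1$ is no restriction, since $Y$ may be negated. We write $a_i=\operatorname{artanh}\rho_i$ and $\Delta=|a_1-a_0|$.

Let $p(\epsilon,n,k)$ be the infimum of the error probability under $\mathcal H_1$ over tests whose error probability under $\mathcal H_0$ is at most $\epsilon$. Kochman and Wang [1] considered unlimited data, $p(\epsilon,n)=\lim_{k\to\infty}p(\epsilon,n,k)$, and the communication exponent
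$$E_c=\lim_{\epsilon\downarrow0}\lim_{n\to\infty}-\tfrac1n\log p(\epsilon,n).$$
Building on quantization and binning [2]–[4], and on sending the index of a large sample [5], [6], they showed that $E_c\ge E^*$, where
$$E^*=\begin{cases}
\dfrac{(\rho_1-\rho_0)^2}{1-\rho_1^2}, & \rho_0<0,\\[2mm]
\dfrac{(\rho_1-\rho_0)^2}{(1-\rho_0^2)(1-\rho_1^2)}=\sinh^2\Delta, & 0\le\rho_0<\rho_1,\\[2mm]
\dfrac{(\rho_1-\rho_0)^2}{(1-\rho_0\rho_1)^2}=\tanh^2\Delta, & \rho_1<\rho_0.
\end{cases} \tag{2}$$
Within the range (1), their upper bounds, adapted from [7] and [8], establish equality only when one correlation is zero.

For testing against zero correlation, Sahasranand and Tyagi [9] found the leading term of the required message length when one of the two errors is fixed, with a remainder of square-root order. Further fixed-rate upper bounds were obtained by Kochman [10] and by Wen and Gohari [11]. For finite alphabets, Wu and Watanabe [12] recently found the exponent when the null hypothesis is a product distribution. They also prove a general single-letter upper bound, which they credit to concurrent work. These results concern the first-order term. Here we find the next term, and the trade-off between the two errors.

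Let $\mathrm L$ and $\mathrm H$ be the indices in $\{0,1\}$ of the lower and the higher correlation. Define weights $w_0,w_1$ by
$$(w_{\mathrm L},w_{\mathrm H})=\begin{cases}
\left(\coth\Delta,\ \dfrac1{\sinh\Delta}\right), & \rho_{\mathrm L}\ge0,\\[3mm]
\left(\dfrac{\sqrt{1-\rho_{\mathrm L}^2}}{\rho_{\mathrm H}-\rho_{\mathrm L}},\ \dfrac{\sqrt{1-\rho_{\mathrm H}^2}}{\rho_{\mathrm H}-\rho_{\mathrm L}}\right), & \rho_{\mathrm L}\le0.
\end{cases} \tag{3}$$
The two expressions agree at $\rho_{\mathrm L}=0$, and $E^*=1/w_1^2$ in all cases. Let $Q$ denote the standard Gaussian tail function.

**Theorem 1:** Assume (1) and fix $B>0$. There are $C$ and $n_0$, depending only on $\rho_0,\rho_1,B$, such that the following hold for all integers $n\ge n_0$ and all $z_0,z_1\ge-B$.

1) If
$$w_0z_0+w_1z_1\le\sqrt{2n}-C\,\frac{\log n}{\sqrt n}, \tag{4}$$
then for every $k>n^2$ there is an $n$-nat test whose error probability under $\mathcal H_i$ is at most $Q(z_i)$, $i=0,1$.

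2) If such a test exists for some $k$, then
$$w_0z_0+w_1z_1\le\sqrt{2n}+C\delta,\qquad
\delta=\min\left\{\frac{\zeta^2+\log n}{\sqrt n},\ \frac{\log n}{\zeta}\right\}, \tag{5}$$
where $\zeta=\max\{1,\min(z_0,z_1)\}$. If $\rho_0\rho_1\le0$, then $\delta$ may be replaced by $(\log n)/\sqrt n$.

Uniformly in $z_0,z_1$ we have $\delta=O(n^{-1/6}\log^{2/3}n)$. The remainder is smaller in the two classical regimes.

**Corollary 1:** Assume (1). For every fixed $\epsilon\in(0,1)$,
$$-\log p(\epsilon,n)=E^*\left(n-w_0\sqrt{2n}\,Q^{-1}(\epsilon)\right)+O(\log n). \tag{6}$$
For every fixed $E_0\in(0,1/w_0^2)$,
$$-\log p(e^{-nE_0},n)=nE^*\left(1-w_0\sqrt{E_0}\right)^2+O(\log n). \tag{7}$$
The implied constants depend on the correlations and on $\epsilon$ or $E_0$.

Section II contains the inequalities on which the converse rests. In Section III we prove the direct part by a finer analysis of schemes like those in [1]. Section IV proves the converse, whose main case is that of two positive correlations. In Section V we derive Corollary 1 and compare it with earlier bounds.

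## II. PRELIMINARIES: VARYING THE CORRELATION

*Notation.* Let $\Phi=1-Q$, let $\varphi=\Phi'$, and let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. The function $I$ is concave and satisfies $I''=-1/I$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, write $\gamma(g)=\int g\,d\gamma$, and let $\|\cdot\|$ be the $L^2(\gamma)$ norm. For $Z\sim\gamma$, put
$$T_\rho g(x)=\mathbb E\,g\big(\rho x+\sqrt{1-\rho^2}\,Z\big).$$
We abbreviate $X^k,Y^k$ to $X,Y$. Expectation under correlation $\tanh a$ is denoted by $\mathbb E_a$, and
$$P_a(g|A)=\mathbb E_a[g(Y)\mid X\in A].$$
Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\rho_0,\rho_1,B$, and $n$ is large.

*Gaussian tails.* Write $\bar z=1+\max(z,0)$. The ratio $\varphi(z)/Q(z)$ is at most $\bar z$ for all $z$, and is at least $c\bar z$ for $z\ge-B-2$. Hence, for $z\ge-B-1$,
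$$Q(z-d)\le Q(z)e^{\bar zd}\quad(d\ge0),\qquad Q(z-d)\ge Q(z)(1+c\bar zd)\quad(0\le d\le1), \tag{8}$$
$$-\log Q(z)=z^2/2+O(\log(2+|z|)). \tag{9}$$
The upper bound in (9) holds for all real $z$.

*A derivative bound.* The first lemma controls how fast a test can respond to a change in correlation. Its proof uses the semigroup method of Bakry and Ledoux [13], which Mossel and Neeman [14] applied to noise stability.

**Lemma 1:** Let $K:[0,1]\to(0,\infty)$ be twice continuously differentiable, with $KK''\ge1$. For measurable $f,g:\mathbb R^k\to[0,1]$ and $a\ne0$,
$$\left|\frac{d}{da}\mathbb E_a[f(X)g(Y)]\right|\le\int K(f)\,I(T_{\tanh a}g)\,d\gamma. \tag{10}$$

*Proof:* Replacing $g(y)$ by $g(-y)$ if necessary, assume $\tanh a=e^{-t}$ with $t>0$. Replacing $g$ by $\eta+(1-2\eta)g$ and letting $\eta\downarrow0$ at the end, assume that $g$ is bounded away from $0$ and $1$.

For $0<r<t$, set
$$u=T_{e^{-r}}g,\qquad v=T_{e^{-(t-r)}}f,\qquad H(r)=\int K(v)I(u)\,d\gamma.$$
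The functions $u,v$ are smooth, with bounded spatial derivatives. They satisfy $\partial_ru=\mathcal Lu$ and $\partial_rv=-\mathcal Lv$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator, for which $\int h\,\mathcal Lu\,d\gamma=-\int\nabla h\cdot\nabla u\,d\gamma$. For every such $r$,
$$m:=\left|\frac d{dt}\int f\,T_{e^{-t}}g\,d\gamma\right|=\left|\int\nabla u\cdot\nabla v\,d\gamma\right|.$$

Differentiate $H$ and integrate by parts. The two terms containing $\nabla u\cdot\nabla v$ cancel, leaving
$$H'(r)=\int\left(\frac{K(v)}{I(u)}|\nabla u|^2+K''(v)I(u)|\nabla v|^2\right)d\gamma.$$

Next, $\nabla u(x)=(e^{2r}-1)^{-1/2}\,\mathbb E\big[Z\,g(e^{-r}x+\sqrt{1-e^{-2r}}Z)\big]$. Among $[0,1]$-valued functions $h$ of a given mean, $|\mathbb E[Zh(Z)]|$ is maximized by the indicator of a half-space, for which it equals $I(\mathbb Eh)$. This gives the known estimate $(e^{2r}-1)|\nabla u|^2\le I(u)^2$. Therefore
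$$H'(r)+H(r)\ge\int\left(e^{2r}\frac{K(v)}{I(u)}|\nabla u|^2+\frac{I(u)}{K(v)}|\nabla v|^2\right)d\gamma\ge2e^rm.$$

Multiply by $e^r$ and integrate. Since $H\ge0$, we get $\lim_{r\uparrow t}H(r)\ge2m\sinh t$. This limit is the right side of (10), because $v\to f$ in $L^2(\gamma)$. Finally, $|dt/da|=2\sinh t$. ∎

For each $\lambda\ge2$ there is an admissible $K$ with
$$K(0)=e^{-\lambda}/\lambda,\qquad K(1)\le\sqrt{2\lambda+C\log\lambda}. \tag{11}$$
To see this, solve $K''=1/K$ with this value of $K(0)$ and with $K'(0)=0$. Then $K'^2=2\log(K/K(0))$, and convexity gives
$$K(1)\le K(0)+K'(1)=K(0)+\sqrt{2\lambda+2\log(\lambda K(1))}.$$
This implies $K(1)=O(\sqrt\lambda)$. Substituting that bound on the right gives (11).

*An interpolation inequality.* The second lemma compares three correlations. We prove it on the discrete cube and pass to the limit, as in Gross's proof of the logarithmic Sobolev inequality [15]. The idea of building a coupling with prescribed marginals one coordinate at a time appears in the converse of Wu and Watanabe [12].

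**Lemma 2:** Let $f,g:\mathbb R^k\to[0,1]$ be measurable, and let $V(b)=\mathbb E_b[f(X)g(Y)]$. For $a\in\mathbb R$ and $s,s'>0$, put
$$\theta=\frac{\sinh2s'}{\sinh2(s+s')},\qquad\theta'=\frac{\sinh2s}{\sinh2(s+s')}. \tag{12}$$
Then
$$V(a)\le V(a-s)^\theta\,V(a+s')^{\theta'}\,\big(\|f\|\,\|g\|\big)^{1-\theta-\theta'}. \tag{13}$$

*Proof:* We have $\theta+\theta'=\cosh(s-s')/\cosh(s+s')<1$. Every solution of $H''=4H$ satisfies
$$H(a)=\theta H(a-s)+\theta'H(a+s'). \tag{14}$$
By $L^2$ approximation, assume that $f,g$ are Lipschitz and bounded away from zero. In this proof, constants may depend on $f,g,k,a,s,s'$, and $b$ ranges over $\{a-s,a,a+s'\}$.

Let $d=kN$. Let $\mathsf P_b$ be the law of a pair of uniform signs with correlation $\tanh b$; we use the same symbol for the law of $d$ i.i.d. such pairs $(\xi,\eta)$. Map $\{\pm1\}^d$ to $\mathbb R^k$ by summing blocks of $N$ signs and dividing by $\sqrt N$. Let $F,G$ be the compositions of $f,g$ with this map, and put
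$$\Gamma_N(b)=-\log\frac{\mathbb E_{\mathsf P_b}[F(\xi)G(\eta)]}{\|F\|\,\|G\|},$$
where the norms refer to the uniform measure. By the central limit theorem, it suffices to show that
$$\theta\,\Gamma_N(a-s)+\theta'\,\Gamma_N(a+s')\le\Gamma_N(a)+o(1). \tag{15}$$

Write $D(\mu)$ for the divergence of $\mu$ from the uniform law. For a joint law $q$ of two signs or two sign vectors, define
$$\mathcal C_b(q)=D(q\|\mathsf P_b)-\tfrac12D(q_\xi)-\tfrac12D(q_\eta).$$
This is the average of the two conditional divergences of $q$ from $\mathsf P_b$, that of $\eta$ given $\xi$ and that of $\xi$ given $\eta$.

Let $\pi$ be the probability law proportional to $F(\xi)G(\eta)\mathsf P_a$, and let $\mu,\nu$ be its marginals. Put $U_i=(\eta_1,\dots,\eta_{i-1},\xi_{i+1},\dots,\xi_d)$. Let $\pi_i$ be the conditional law of $(\xi_i,\eta_i)$ given $U_i$ under $\pi$, with means $m_i,m_i'$. Changing one sign changes $\log F$ and $\log G$ by $O(N^{-1/2})$. Hence $\pi_i$ has density $1+O(N^{-1/2})$ with respect to $\mathsf P_a$, uniformly. Define
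$$H_i(b)=\tfrac14\left[(m_i^2+m_i'^2)\cosh2b-2m_im_i'\sinh2b\right],\qquad H=\sum_i\mathbb E_\pi H_i.$$
Then $H$ satisfies (14).

Consider a single-pair law with means $m_i,m_i'$ and density $1+h$ with respect to $\mathsf P_b$, where $h=O(N^{-1/2})$. By Taylor expansion, its value of $\mathcal C_b$ is
$$\tfrac12\mathbb E_{\mathsf P_b}h^2-\tfrac14(m_i^2+m_i'^2)+O(N^{-3/2}).$$
Projection onto the span of the two signs gives
$$\mathbb E_{\mathsf P_b}h^2\ge(m_i^2+m_i'^2-2m_im_i'\tanh b)\cosh^2b,$$
with equality when $h$ lies in that span. For large $N$, the linear $h$ with the required means defines a probability law $q_i^b$, which has the same marginals as $\pi_i$. Thus
$$\mathcal C_a(\pi_i)\ge H_i(a)-O(N^{-3/2}),\qquad \mathcal C_b(q_i^b)=H_i(b)+O(N^{-3/2}). \tag{16}$$

Apply the chain rule to the two conditional divergences of $\pi$, taking the $\eta_i$ in increasing order and the $\xi_i$ in decreasing order. By convexity, reducing the conditioning in the $i$th terms to $(U_i,\xi_i)$ and $(U_i,\eta_i)$, respectively, cannot increase them. So
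$$\mathcal C_a(\pi)\ge\sum_i\mathbb E_\pi\mathcal C_a(\pi_i)\ge H(a)-o(1). \tag{17}$$

Now construct a law $q^b$. Draw $\xi\sim\mu$, and then, for $i=1,\dots,d$, draw $\eta_i$ from $q_i^b(\cdot|\xi_i)$, using the current value of $U_i$. If $(U_i,\xi_i)$ has the same law as under $\pi$, then so does $(U_i,\eta_i)$, because $q_i^b$ and $\pi_i$ have equal marginals. Since $(U_i,\eta_i)$ and $(U_{i+1},\xi_{i+1})$ consist of the same variables, this holds for all $i$ by induction. In particular, $q^b$ has marginals $\mu,\nu$.

Telescoping over these same vectors gives
$$D(\mu)-D(\nu)=\sum_i\mathbb E_\pi\big[D(\pi_{i,\xi})-D(\pi_{i,\eta})\big].$$
Adding half of this identity to the chain rule for $\eta$ given $\xi$ under $q^b$, we obtain
$$\mathcal C_b(q^b)=\sum_i\mathbb E_\pi\mathcal C_b(q_i^b)=H(b)+o(1). \tag{18}$$

Finally, set
$$J=\tfrac12D(\mu)-\mathbb E_\mu\log\frac F{\|F\|}+\tfrac12D(\nu)-\mathbb E_\nu\log\frac G{\|G\|}.$$
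The Gibbs variational principle, applied to $\log F^2$ and $\log G^2$, shows that $J\ge0$. It also gives $\Gamma_N(b)\le\mathcal C_b(q^b)+J$ and $\Gamma_N(a)=\mathcal C_a(\pi)+J$. By (14) and (18), the left side of (15) is at most $H(a)+J+o(1)$. Now (17) proves (15). ∎

*Trimming a decision region.* The last lemma converts a small probability under the lower correlation into a small Gaussian measure.

**Lemma 3:** Let $0\le b<a$, $\gamma(A)>0$, $\beta>0$, and let $g:\mathbb R^k\to[0,1]$ be measurable. There is $\tilde g$ with $0\le\tilde g\le g$ such that
$$\gamma(\tilde g)\le1/\beta,\qquad P_a(g-\tilde g|A)\le\sqrt{\beta\,P_b(g|A)}.$$

*Proof:* Let $v=T_{\tanh a}1_A/\gamma(A)$ and $r=\tanh b/\tanh a\in[0,1)$. Given $X\in A$, the densities of $Y$ with respect to $\gamma$ at $a$ and $b$ are $v$ and $T_rv$. Take $\tilde g=g\,1\{v>\beta\}$. Markov's inequality gives the first claim.

The function $h=(g-\tilde g)v$ satisfies $0\le h\le v$ and $h\le\beta g$. Since the eigenvalues $1,r,r^2,\dots$ of $T_r$ are nonnegative,
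$$\beta P_b(g|A)=\beta\int g\,T_rv\,d\gamma\ge\int h\,T_rh\,d\gamma\ge\gamma(h)^2=P_a(g-\tilde g|A)^2.\qquad∎$$

## III. ACHIEVABILITY

Put $S=\sqrt{2n-10\log n}$. We show that whenever $z_0,z_1\ge-B$ and $w_0z_0+w_1z_1=S$, error probabilities at most $Q(z_i-C/\sqrt n)$ are attainable. Part 1 of Theorem 1 then follows by increasing both target values in (4) by a common amount until their weighted sum is $S$. Note that $z_0,z_1=O(\sqrt n)$.

### A. Index of a Large Sample, with Binning

We use the binned-index scheme of [1], selecting the index by a threshold rule as in [5], [9] instead of by the maximum. Define $t$ and $\tau$ by
$$\tau-\rho_{\mathrm L}t=z_{\mathrm L}\sqrt{1-\rho_{\mathrm L}^2},\qquad\rho_{\mathrm H}t-\tau=z_{\mathrm H}\sqrt{1-\rho_{\mathrm H}^2}. \tag{19}$$
If $\rho_{\mathrm L}\le0$, then $t=S$, and we take bin length $\ell=1$. If $\rho_{\mathrm L}>0$, then
$$t=S\cosh a_{\mathrm L}+z_{\mathrm L}\sinh a_{\mathrm L},\qquad\tau=S\sinh a_{\mathrm L}+z_{\mathrm L}\cosh a_{\mathrm L}>0,$$
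so that $t^2-\tau^2=S^2-z_{\mathrm L}^2$. In this case we take
$$\ell=\max\left\{1,\left\lfloor n^{-2}e^{(\tau^2-z_{\mathrm L}^2)/2}\right\rfloor\right\}.$$
In both cases $c\sqrt n\le t\le C\sqrt n$, $|\tau|\le C\sqrt n$, and
$$\ell e^{-t^2/2}\ge\frac{e^{-S^2/2}}{2n^2},\qquad2(\ell-1)Q(\tau)\le\frac{e^{-z_{\mathrm L}^2/2}}{n^2}\le\frac{C\,Q(z_{\mathrm L})}{n^{3/2}}. \tag{20}$$

Take $M=\lfloor e^n/3\rfloor-1$ bins, each containing $\ell$ samples.

- **Encoder:** Find the first index $J$ with $X_J\in[t,t+1/t]$ and send the number of its bin. If there is no such index, send a failure symbol.
- **Decoder:** Declare $\mathcal H_{\mathrm H}$ if a bin is received and some $Y_j$ in it exceeds $\tau$. Otherwise declare $\mathcal H_{\mathrm L}$.

A sample falls in the interval with probability at least $ce^{-t^2/2}/\sqrt n$. By (20), the failure probability is at most $\exp(-cn^{5/2})\le e^{-n^2}$.

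Suppose the true correlation is $r\in(-1,1)$. On success, $Y_J=rX_J+\sqrt{1-r^2}\,Z$, with $Z$ standard Gaussian and independent of the encoder's data. Given $J$, every other pair is either unconditioned or conditioned on an event of probability at least $1/2$. Hence
$$\Pr\{\text{declare }\mathcal H_{\mathrm L}\}\le e^{-n^2}+Q\!\left(\frac{rt-\tau-1/t}{\sqrt{1-r^2}}\right),$$
$$\Pr\{\text{declare }\mathcal H_{\mathrm H}\}\le Q\!\left(\frac{\tau-rt-1/t}{\sqrt{1-r^2}}\right)+2(\ell-1)Q(\tau).$$
By (19) and (20), for $r$ in a fixed small neighborhood of $\rho_i$, the probability of rejecting $\mathcal H_i$ is at most
$$Q\!\left(z_i-C\sqrt n\,|r-\rho_i|-\frac C{\sqrt n}\right)+\frac{Q(z_i)}n. \tag{21}$$

### B. Quantization with Quadratic Blocklength

The scheme above uses exponentially many samples. A Gaussian quantization codebook simulates them from $k=n^2$ samples.

Draw independent standard Gaussian codewords $G_1,\dots,G_{M\ell}\in\mathbb R^k$, and apply the scheme to
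$$\tilde X_j=\langle G_j,X\rangle/|X|,\qquad\tilde Y_j=\langle G_j,Y\rangle/|Y|.$$
Given $(X,Y)$, these are exactly i.i.d. standard Gaussian pairs with correlation $\hat\rho=\langle X,Y\rangle/(|X||Y|)$.

Under $\mathcal H_i$, put $D=n|\hat\rho-\rho_i|$. Bernstein's inequality for the three empirical second moments, together with $D\le2n$, gives $\Pr\{D>d\}\le Ce^{-cd^2}$ for all $d\ge0$. In particular, $\hat\rho$ leaves the neighborhood where (21) holds with probability at most $Ce^{-cn^2}$. Since $\bar z_i/\sqrt n$ is bounded, (8) and (21) bound the average error probability by
$$Q(z_i)\left(\mathbb E\,e^{C\bar z_i(D+1)/\sqrt n}+\frac2n\right)\le Q(z_i)\left(1+\frac{C'\bar z_i}{\sqrt n}\right)\le Q\!\left(z_i-\frac{C''}{\sqrt n}\right).$$

By Carathéodory's theorem, the pair of average error probabilities is a convex combination of the pairs attained by three fixed codebooks. The encoder uses one extra source sample to choose among them with the required probabilities, and includes its choice in the message. This is a deterministic test with $n^2+1$ samples and at most $3(M+1)\le e^n$ messages. Part 1 of Theorem 1 is proved.

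## IV. CONVERSE

Consider an $n$-nat test with error probabilities at most $Q(z_0),Q(z_1)$. Put $\alpha=e^{-n}/n$. Cut each encoder cell into pieces of Gaussian measure exactly $\alpha$, discarding a remainder of measure less than $\alpha$. The total discarded measure is at most $1/n$.

Call the pieces $A_j$. Let $g_j(y)$ indicate that the decoder declares $\mathcal H_{\mathrm H}$ on observing $y$ and the message of $A_j$. Define $\psi$ by
$$\Phi(\psi(a))=\operatorname*{avg}_jP_a(g_j|A_j). \tag{22}$$
Conditioning on the retained pieces multiplies the errors by at most $(1-1/n)^{-1}$. By (8), after decreasing both $z_i$ by $O(1/n)$, we have
$$\psi(a_{\mathrm L})\le-z_{\mathrm L},\qquad\psi(a_{\mathrm H})\ge z_{\mathrm H}. \tag{23}$$
This change is absorbed by the constant in (5). We write $W=w_{\mathrm L}z_{\mathrm L}+w_{\mathrm H}z_{\mathrm H}$.

### A. A Differential Inequality for the Power Function

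**Lemma 4:** Consider any finite family with $\gamma(A_j)=\alpha$ and $0\le g_j\le1$ that satisfies (23) with $z_{\mathrm L},z_{\mathrm H}\ge-B-1$. Let $\mathcal I$ be the smallest interval containing $0,a_0,a_1$. Then $|\psi|=O(\sqrt n)$ on $\mathcal I$. Moreover, for a suitable $C$ and $t=\sqrt{2n+C\log n}$, we have $|\psi(0)|<t$, and
$$a\mapsto\operatorname{arsinh}\frac{\psi(a)}R,\qquad R=\sqrt{t^2-\psi(0)^2},$$
is $1$-Lipschitz on $\mathcal I$.

*Proof:* The laws of $(X,Y)$ at different $a$ are mutually absolutely continuous. So (23) implies that the average in (22) always lies in $(0,1)$, and $\psi$ is finite and smooth.

Apply Lemma 1 to $1_{A_j}$ and $g_j$, divide by $\alpha$, and average over $j$. Concavity of $I$ and the identity $\operatorname{avg}_j\gamma(g_j)=\Phi(\psi(0))$ give, for $a\neq 0$,
$$\varphi(\psi(a))\,|\psi'(a)|\le K(1)\,\varphi(\psi(a))+\frac{K(0)}\alpha\,\varphi(\psi(0)).$$
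At the given $a$, choose $K$ as in (11), with
$$\lambda=\max\left\{2,\ n+\log n+\tfrac12\big(\psi(a)^2-\psi(0)^2\big)\right\}.$$
Then $|\psi'|\le K(1)+1/\lambda$, and hence
$$\psi'(a)^2\le2\lambda+C\log\lambda. \tag{24}$$

In particular, $\psi'^2\le C(n+\psi^2)$. By (23) and continuity, $|\psi|\le B+1$ at some point of $\mathcal I$. Grönwall's inequality gives $|\psi|=O(\sqrt n)$ on $\mathcal I$. Thus $\lambda=O(n)$, and (24) becomes
$$\psi'^2\le\psi^2+R^2,\qquad R^2=\max\{0,2n-\psi(0)^2\}+C\log n.$$
This is the Lipschitz property with this value of $R$. Starting again from a point where $|\psi|\le B+1$, it implies $|\psi(0)|=O(R)$. For large $n$ this excludes $\psi(0)^2\ge2n$, so $R$ has the stated form. ∎

In particular, (23) forces $z_0,z_1=O(\sqrt n)$.

### B. Correlations of Opposite Signs, or One Equal to Zero

Suppose $\rho_{\mathrm L}\le0$. Applying Lemma 4 from the point $0$ gives
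$$z_{\mathrm H}\le\psi(0)\cosh a_{\mathrm H}+t\sinh a_{\mathrm H},\qquad z_{\mathrm L}\le-\psi(0)\cosh a_{\mathrm L}+t\sinh|a_{\mathrm L}|.$$
Divide by the respective hyperbolic cosines and add. By (3), the result is
$$W\le t=\sqrt{2n}+O\big((\log n)/\sqrt n\big).$$
Since $\zeta=O(\sqrt n)$, this remainder is also $O(\delta)$. This proves Part 2 when $\rho_0\rho_1\le0$. The two displayed bounds are approximate forms of Borell's half-space inequalities [16], which could also be used for this case.

### C. Positive Correlations: The First Bound

From now on $\rho_{\mathrm L}>0$. Applying Lemma 4 between $a_{\mathrm L}$ and $a_{\mathrm H}$ gives
$$z_{\mathrm H}\le R\sinh\left(\Delta-\operatorname{arsinh}\frac{z_{\mathrm L}}R\right)=\sqrt{R^2+z_{\mathrm L}^2}\,\sinh\Delta-z_{\mathrm L}\cosh\Delta.$$
Equivalently,
$$W\le\sqrt{2n+z_{\mathrm L}^2-\psi(0)^2+C\log n}. \tag{25}$$
Dropping $\psi(0)^2$ gives a useful bound when $z_{\mathrm L}$ is small.

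For small $z_{\mathrm H}$, we first apply Lemma 3 to each $g_j$, with $b=a_{\mathrm L}$, $a=a_{\mathrm H}$ and
$$\beta=\frac{Q(z_{\mathrm H})^2}{n^2Q(z_{\mathrm L})}.$$
The average error under $\mathcal H_{\mathrm L}$ does not increase. By Jensen's inequality, the average error under $\mathcal H_{\mathrm H}$ increases by at most $Q(z_{\mathrm H})/n$. The trimmed family therefore satisfies (23) with $z_{\mathrm H}$ decreased by $O(1/n)$.

Its function $\tilde\psi$ satisfies $\Phi(\tilde\psi(0))\le1/\beta$. By (9) and Lemma 4,
$$\tilde\psi(0)^2\ge z_{\mathrm L}^2-2z_{\mathrm H}^2-C\log n.$$
Applying (25) to the trimmed family gives $W\le\sqrt{2n+2z_{\mathrm H}^2+C\log n}+O(1/n)$. Since $\min(z_{\mathrm L}^2,z_{\mathrm H}^2)\le\zeta^2+B^2$, the two bounds together give
$$W\le\sqrt{2n}+C\,\frac{\zeta^2+\log n}{\sqrt n}. \tag{26}$$

### D. Positive Correlations: The Second Bound

It remains to prove
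$$W\le\sqrt{2n}+C(\log n)/\zeta. \tag{27}$$
We may assume $\zeta\ge C_1\sqrt{\log n}$, with $C_1$ a large constant chosen at the end, because otherwise (26) implies (27). The idea is to apply Lemma 2 to the boundary of the decision region, which is unlikely under both hypotheses but not at some intermediate correlation.

By Markov's inequality, some pair $(A,g)=(A_j,g_j)$ has both errors at most three times the bounds $Q(z_i)$. For this pair,
$$P_{a_{\mathrm L}}(g|A)\le e^{-z_{\mathrm L}^2/2},\qquad P_{a_{\mathrm H}}(1-g|A)\le e^{-z_{\mathrm H}^2/2}.$$

**1) An intermediate correlation.** By the mean value theorem, $\frac d{da}P_a(g|A)\ge1/(2\Delta)$ at some $a_*\in(a_{\mathrm L},a_{\mathrm H})$. Put $\rho_*=\tanh a_*$ and $u=T_{\rho_*}g$. Lemma 1, with $\lambda=2n$ in (11), gives
$$\frac1{2\Delta}\le C\sqrt n\;\mathbb E[I(u(X))\mid X\in A]+e^{-n}.$$
Now $I(u)$ is the covariance of a standard Gaussian variable with an indicator of mean $u$, so $I(u)^2\le u(1-u)$. It follows that
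$$\mathbb E[u(X)(1-u(X))\mid X\in A]\ge c/n. \tag{28}$$

**2) The boundary function.** Set $\sigma=1-1/n$ and $h=(T_\sigma g)(1-T_\sigma g)$. For $i\in\{\mathrm L,*,\mathrm H\}$, let $b_i=\operatorname{artanh}(\rho_i/\sigma)=a_i+O(1/n)$. Since $h\le T_\sigma g$ and $h\le T_\sigma(1-g)$,
$$P_{b_{\mathrm L}}(h|A)\le e^{-z_{\mathrm L}^2/2},\qquad P_{b_{\mathrm H}}(h|A)\le e^{-z_{\mathrm H}^2/2}. \tag{29}$$

Let $Y'$ have correlation $\rho_*/\sigma$ with $X$, and let $Y=\sigma Y'+\sqrt{1-\sigma^2}\,Z$ with $Z\sim\gamma$ independent. Given $X=x$, the coordinate pairs of $(Y',Y)$ are independent and Gaussian, with squared correlation $(\sigma^2-\rho_*^2)/(1-\rho_*^2)\le\sigma^2$. Since $T_r$ multiplies variances by at most $r^2$,
$$\operatorname{Var}(T_\sigma g(Y')\mid x)\le\sigma^2\operatorname{Var}(g(Y)\mid x)\le\sigma^2u(x)(1-u(x)).$$
Hence $\mathbb E[h(Y')\mid x]\ge(1-\sigma^2)u(x)(1-u(x))$, and (28) gives $P_{b_*}(h|A)\ge c/n^2$.

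Apply Lemma 3 to $h$ at $b_{\mathrm L}<b_*$, with $\beta=c'n^{-4}e^{z_{\mathrm L}^2/2}$ and $c'$ small. We obtain $\tilde h\le h$ such that
$$P_{b_*}(\tilde h|A)\ge c/n^2,\qquad\gamma(\tilde h)\le Cn^4e^{-z_{\mathrm L}^2/2}. \tag{30}$$

**3) Interpolation.** Put $s=b_*-b_{\mathrm L}$, $s'=b_{\mathrm H}-b_*$ and $\Delta'=s+s'=\Delta+O(1/n)$. With $\theta,\theta'$ as in (12), define
$$\kappa=\frac{1-\theta-\theta'}2=\frac{\sinh s\,\sinh s'}{\cosh\Delta'}.$$
Apply Lemma 2 to $1_A$ and $\tilde h$. Since $\|1_A\|^2=\alpha$ and $\|\tilde h\|^2\le\gamma(\tilde h)$,
$$P_{b_*}(\tilde h|A)\le P_{b_{\mathrm L}}(\tilde h|A)^\theta\,P_{b_{\mathrm H}}(\tilde h|A)^{\theta'}\left(\gamma(\tilde h)/\alpha\right)^\kappa.$$
Taking logarithms and using (29) and (30), we get
$$(\theta+\kappa)z_{\mathrm L}^2+\theta'z_{\mathrm H}^2\le2n\kappa+C\log n. \tag{31}$$

The addition formulas give
$$\theta+\kappa=\kappa\coth^2\Delta'+\frac{\sinh^2s'}{\sinh^2\Delta'},\qquad\theta'=\frac{\kappa+\sinh^2s}{\sinh^2\Delta'}.$$
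Let $W'=(z_{\mathrm L}\cosh\Delta'+z_{\mathrm H})/\sinh\Delta'$, so that $W'=W+O(n^{-1/2})$. Then (31) can be written as
$$\kappa\,(W'^2-2n)+\frac{(z_{\mathrm L}\sinh s'-z_{\mathrm H}\sinh s)^2}{\sinh^2\Delta'}\le C\log n, \tag{32}$$
where $C$ does not depend on $C_1$.

If $W'\le\sqrt{2n}$, then (27) holds because $\zeta=O(\sqrt n)$. Otherwise both terms on the left of (32) are nonnegative, so
$$|z_{\mathrm L}\sinh s'-z_{\mathrm H}\sinh s|\le C\sqrt{\log n}.$$
Suppose $s\le s'$, so that $s'\ge\Delta'/2$. For $C_1$ large enough, the last inequality gives $z_{\mathrm H}\sinh s\ge c\zeta$. Since $z_{\mathrm H}=O(\sqrt n)$, we conclude that $\kappa\ge c\zeta/\sqrt n$. The case $s'\le s$ is symmetric.

Now (32) gives $W'^2-2n\le C\sqrt n\,(\log n)/\zeta$, which implies (27). This completes the proof of Theorem 1. ∎

## V. CONSEQUENCES AND COMPARISON

*Proof of Corollary 1:* Let $z_0=Q^{-1}(\epsilon)$ and $z^*=(\sqrt{2n}-w_0z_0)/w_1$. Apply Theorem 1 with $z_1$ within distance one of $z^*$.

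For fixed $\epsilon$, the quantity $\zeta$ is bounded. For $\epsilon=e^{-nE_0}$, (9) gives $z_0=\sqrt{2nE_0}+O((\log n)/\sqrt n)$, and $\zeta$ is of order $\sqrt n$. In both cases $\delta=O((\log n)/\sqrt n)$. Hence, for a sufficiently large $C$ and every $k>n^2$,
$$Q\!\left(z^*+C\frac{\log n}{\sqrt n}\right)\le p(\epsilon,n,k)\le Q\!\left(z^*-C\frac{\log n}{\sqrt n}\right).$$
By (9), $-\log p(\epsilon,n,k)=z^{*2}/2+O(\log n)$, uniformly in such $k$. Expanding the square gives (6) and (7). ∎

The leading term of (6) shows that $E_c=E^*$ throughout (1), with a strong converse. The coefficient of $-\sqrt{2n}\,Q^{-1}(\epsilon)$ in (6) is:

1) $(\rho_1-\rho_0)\sqrt{1-\rho_0^2}\,/(1-\rho_1^2)$ when $\rho_0<0$;

2) $\sinh\Delta\,\cosh\Delta$ when $0\le\rho_0<\rho_1$;

3) $\sinh\Delta/\cosh^2\Delta$ when $\rho_1<\rho_0$.

As an example, take $\rho_0=0.4$ and $\rho_1=0.7$. The two upper bounds on $E_c$ in [1] equal $1$ and $1/3$, and the lower bound is $25/119\approx0.210$. Corollary 1 gives
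$$-\log p(\epsilon,n)=\frac{25}{119}\,n-\frac{60}{119}\sqrt{2n}\,Q^{-1}(\epsilon)+O(\log n).$$

For nonnegative correlations, the weights (3) depend only on $\Delta$. To the accuracy of Theorem 1, testing $\rho_{\mathrm L}$ against $\rho_{\mathrm H}$ therefore has the same error trade-off as testing $0$ against $(\rho_{\mathrm H}-\rho_{\mathrm L})/(1-\rho_{\mathrm H}\rho_{\mathrm L})$. Section III-B also explains the agreement between quantization and index schemes observed in [1]: a Gaussian codebook turns one into the other.

We have not determined the coefficients of $\log n$ in (6) and (7), and we do not claim that the remainder in (5) is optimal for intermediate values of $\zeta$. Second-order asymptotics at a fixed positive rate $n/k$ are not settled by these results.
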